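# Rotation averaging on weakly convex sets: inward measures and uniform samples

Claude

*Autonomous unpublished manuscript*

***Abstract*— For rotations in a convex subset of SO(3), every global minimum of a sum of strictly increasing functions of the angular distances lies in that subset. We extend this theorem of Hartley, Trumpf and Dai to compact weakly convex sets. These can fill all but an arbitrarily small part of the group, whereas convex sets fill less than 19% of it. Some condition on the data is then unavoidable, and we give two. First, if the data measure satisfies a reflection inequality, which is automatic on convex sets, then all global minima lie in an explicit core of its hull, and the Karcher mean is unique. Second, for $n$ independent uniform samples from a fixed compact weakly convex set with interior, with probability at least $1-n^{-1/3+o(1)}$ the global minima lie in the hull of the samples, simultaneously for all strictly increasing functions of the distance.**

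## I. INTRODUCTION

An average of rotations $R_1,\dots,R_n$ is a minimizer of $\sum_i f(d(R_i,R))$, where $d$ is the angular distance and $f$ is strictly increasing. Suitable choices of $f$ give the geodesic, chordal and quaternion means and many robust estimators. Such a cost can have numerous local minima, so it is important to know where the global ones are.

Hartley, Trumpf and Dai [1, Theorem 5] showed that a convex set containing the data contains the global minima; see also their paper with Li [2]. For $L^p$-means on general manifolds, the work of Karcher [3], Kendall [4] and Afsari [5] treats data in a ball, which in SO(3) must have radius less than $\pi/2$. Larger supports are allowed by Le [6] and Aveni et al. [7] for isotropic decreasing densities, and by Hotz and Huckemann [8] on the circle. Mixon et al. [9] give optimality certificates for the squared distance on finite quotients of Euclidean space. Huckemann and Lytchak [10] review the known conditions for uniqueness and ask which families of distributions have unique means.

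We prove location theorems for the *weakly convex* sets of [1], whose connecting segments need not be shortest. The unrestricted statement is false for these sets. We show that it holds for a class of measures, called *inward*, that need neither symmetry nor small support and that includes all measures on compact convex sets. We then show that, in any compact weakly convex set with interior, it holds for all but a vanishing fraction of finite data sets. The exceptional set does not depend on $f$. This does not follow from a law of large numbers, because $f$ may respond to distances as small as that between the two closest samples.

Our reflections follow the method used for the "heart" of a Euclidean body by O'Hara [11] and by Brasco and Magnanini [12]. The closest precedent is due to Maurer [13]. For the uniform measure on a spherical convex body, he showed by reflection that costs increasing in the *spherical* distance are minimized in the intersection of the body with its dual. That result does not cover SO(3), since the angular distance decreases again as two quaternions become antipodal. We choose the mirror by Moreau's decomposition [14], which controls both quaternion signs at once.

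We close with an application to $L^p$-means of widely spread rotations.

## II. DISTANCES AND CONES

We represent rotations by unit quaternions $\pm x\in S^3\subset\mathbb R^4$, so that
$$d(x,y)=2\arccos|\langle x,y\rangle|\in[0,\pi].$$
The closed ball $B(x,t)\subset \mathrm{SO}(3)$ has normalized volume $(t-\sin t)/\pi$.

Following [1], a non-empty set $C$ is *weakly convex* if it contains exactly one of the two geodesic segments between any two of its points. It is *convex* if that segment is always shorter than $\pi$. A weakly convex set becomes a convex subset of $\mathbb R^3$ under a suitable gnomonic projection ([1, Theorem 1], [2]). Hence a compact weakly convex set is the one-to-one image of $K\cap S^3$, where $K$ is a closed convex cone that is *pointed*, meaning $K\cap -K=\{0\}$.

**From now on $C$ is compact and weakly convex, and we identify it with $K\cap S^3$.** It is convex exactly when $\langle x,y\rangle>0$ for all $x,y\in C$. In that case the spherical isodiametric inequality [15] bounds its volume by that of a ball of radius $\pi/2$, namely $1/2-1/\pi<0.19$. The *hull* of a compact subset of $C$ consists of the unit vectors of the convex cone that the subset generates.

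*Definition 1:* Let $K^*=\{v:\langle v,c\rangle\ge0\text{ for all }c\in K\}$, and let $C^*$ be the set of rotations represented in $K^*$. The *core* of $C$ is $K\cap K^*\cap S^3$.

The core consists of the points of $C$ from which no segment in $C$ is longer than $\pi$. A compact convex set is its own core.

Moreau's theorem [14] states that every $x\in\mathbb R^4$ can be written uniquely as
$$x=v-u,\qquad u\in K,\quad v\in K^*,\quad \langle u,v\rangle=0. \tag{1}$$
Here $u=0$ exactly when $x\in K^*$, and $v=0$ exactly when $-x\in K$.

*Lemma 1:* Suppose that $K$ has interior. Then $\operatorname{int}K\cap\operatorname{int}K^*\neq\emptyset$. Moreover, for each unit $z\in\partial K$ there is $\nu\in K^*$ with $\nu\perp z$ and $z+\nu\in\operatorname{int}K$.

*Proof:* Since $K$ is pointed, $K^*$ has an interior point $a$. Decomposing $-a=v-u$ gives $u=a+v\in K\cap\operatorname{int}K^*$. A small perturbation of $u$ proves the first claim, in any dimension.

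The closure $T$ of $K+\mathbb Rz$ is not all of $\mathbb R^4$. It is therefore the orthogonal sum of a subspace containing $z$ and a pointed cone with interior in the non-zero complementary subspace. The first claim, applied to that cone, gives $\nu\perp z$ with $\nu\in K^*$ and $\nu\in\operatorname{int}T=\operatorname{int}K+\mathbb Rz$. A small positive multiple of $\nu$ has the required property. ∎

## III. FOLDING

### A. Inward Measures

For $u\in S^3$ let $\sigma_uc=c-2\langle u,c\rangle u$. If $u$ represents $R$, then $\sigma_u$ induces the map $S\mapsto RS^{-1}R$, which fixes the plane of rotations at distance $\pi$ from $R$.

*Definition 2:* A finite Borel measure $\mu$ on $C\subset S^3$ is *inward* if, for every $u\in C$, we have $\mu(u^\perp)=0$ and
$$\mu_u(S):=\mu(S)-\mu(\sigma_uS)\ge0$$
for all Borel sets $S\subset\{c\in S^3:\langle u,c\rangle>0\}$. We call the measure $\mu_u$ the *excess* at $u$.

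In words, mass that is reached from $u$ by segments longer than $\pi$ must be covered when it is reflected back.

*Proposition 1:* The following measures, and their finite sums, are inward.

1. Any finite measure on $C\cap\operatorname{int}K^*$, and so any finite measure on $C$ if $C$ is convex.
2. Any finite measure on $C$ with a volume density $\rho$ such that $\rho(c')\ge\rho(c)$ whenever $c,c'\in C$ and $c'-c\in K$.

*Proof:* In the first case $\{\langle u,\cdot\rangle\le0\}$ has no mass. In the second, $\sigma_u$ preserves volume, and $\sigma_uc-c\in K$ whenever $\langle u,c\rangle<0$. ∎

The second class contains the uniform measure. It also contains the densities $\prod_jg_j(d(S_j,\cdot))$ on $C$, where $S_j\in C^*$ and each $g_j:[0,\pi]\to[0,\infty)$ is non-increasing.

*Lemma 2:* Let $\mu$ be inward, and let $C$ be the hull of its support. Let $u\in C$ and $v\in K^*\cap\operatorname{span}K$, with $v\ne0$ and $v\perp u$. Then $\mu_u\{\langle v,\cdot\rangle>0\}>0$.

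*Proof:* The restriction $\mu'$ of $\mu$ to $\{\langle v,\cdot\rangle>0\}$ is non-zero, because the support of $\mu$ generates $K$. Suppose the claim fails. Then $\mu'$ and its support $Z$ are $\sigma_u$-invariant. Since $\mu(u^\perp)=0$, some $c_0\in Z$ satisfies $\langle u,c_0\rangle<0<\langle v,c_0\rangle$.

We first show that every $q\in\operatorname{supp}\mu\setminus K^*$ lies in $Z$. This is clear if $\langle v,q\rangle>0$, so assume $\langle v,q\rangle=0$. Choose $k\in K$ with $\langle q,k\rangle<0$. After adding a small multiple of $c_0$, we also have $\langle v,k\rangle>0$. For $0\le s<-\langle q,k\rangle$, let $k_s\in C$ be the normalization of $k+sq$. Then $\langle k_s,q\rangle<0$, so inwardness puts $\sigma_{k_s}q$ in $\operatorname{supp}\mu$. This point has positive product with $v$ and hence lies in $Z$. It tends to $q$ as $s\uparrow-\langle q,k\rangle$, so $q\in Z$.

We can therefore write $u=u'+u''$, with $u'$ in the cone generated by $Z$ and $u''\in K^*$. The projection $\xi=(u'+\sigma_uu')/2$ of $u'$ onto $u^\perp$ lies in $K$, and
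$$0=\langle u,\xi\rangle=|\xi|^2+\langle u'',\xi\rangle.$$
Hence $\xi=0$, so $-u'=\sigma_uu'\in K$ and $u'=0$. This gives $u\in K^*$, contradicting $\langle u,c_0\rangle<0$. ∎

If $x\in S^3$ and both terms in (1) are non-zero, we call the unit vector $y=v+u$ the *fold* of $x$. We write $\hat u=u/|u|$ and $\hat v=v/|v|$.

*Lemma 3 (Folding):* Let $x\in S^3\cap\operatorname{span}K$ represent a rotation outside the core. After a possible change of sign, $x$ has a fold $y$. For inward $\mu$ and bounded Borel $f$,
$$\int\big[f(d(x,c))-f(d(y,c))\big]\,d\mu(c)=\int\big[f(d(x,c))-f(d(y,c))\big]\,d\mu_{\hat u}(c). \tag{2}$$
If $c\in C$ and $\langle u,c\rangle>0$, then $d(y,c)\le d(x,c)$, with strict inequality when $\langle v,c\rangle>0$.

*Proof:* Suppose neither sign has a fold. Then $x\in K^*$ or $-x\in K$, and also $-x\in K^*$ or $x\in K$. Two of the four combinations put $x$ or $-x$ in the core. The others give $x\perp K$ or $x\in K\cap-K$. All four are excluded.

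Since $y=\sigma_{\hat u}x$, the integrand is odd under $\sigma_{\hat u}$, which proves (2). The last claim follows from
$$\langle y,c\rangle^2-\langle x,c\rangle^2=4\langle u,c\rangle\langle v,c\rangle.\qquad ∎$$

### B. Strict Comparison at Every Radius

To pass to finite samples we need a comparison that survives perturbation. In this subsection $C$ has interior and $\mu$ is the uniform probability measure on $C$. Put
$$M_x(t)=\mu(B(x,t)),\qquad V(t)=\operatorname{vol}B(x,t)/\operatorname{vol}C,\qquad \Phi(x)=\int d(x,c)\,d\mu(c).$$
These functions are continuous, jointly in $x$ and $t$. By Lemmas 2 and 3, folding strictly decreases $\Phi$ and does not decrease any $M_x(t)$.

*Proposition 2 (Strict comparison):* For each rotation $x\notin\operatorname{int}C\cup\operatorname{int}C^*$ there is a unit vector $y\in\operatorname{int}K\cap\operatorname{int}K^*$ such that $M_y(t)>M_x(t)$ for all $t\in(0,\pi)$.

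*Proof:* Since $x\notin\operatorname{int}C$, we have $M_x<V$ on $(0,\pi)$. Since $x\notin\operatorname{int}C^*$, some point of $C$ is at distance $\pi$ from $x$, so $M_x<1$ on $(0,\pi)$. Here and below we use that non-empty relatively open subsets of $C$ have positive measure. Fix a unit vector $w\in\operatorname{int}K\cap\operatorname{int}K^*$.

*Step 1: Large radii.* Let $z$ be a point of the core with $M_z\ge M_x$. Let $\nu\in K^*\cap z^\perp$, possibly zero, and let $0<\eta\le1$. Put
$$w_z=w-\langle w,z\rangle z,\qquad e=\nu+\eta w_z,\qquad y=\frac{z+\varepsilon e}{|z+\varepsilon e|}.$$
For small $\varepsilon>0$ we have $y\in\operatorname{int}K^*$. Uniformly in $c$ and $\eta$,
$$\langle y,c\rangle=\langle z,c\rangle+\varepsilon\langle e,c\rangle+O(\varepsilon^2). \tag{3}$$
Choose $s_0\in(0,1)$ such that $\langle w_z,c\rangle$ has a positive lower bound on $\{c\in C:\langle z,c\rangle\le s_0\}$. For small $\varepsilon$ and all $0<s\le s_0/2$, (3) gives
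$$\{c\in C:\langle z,c\rangle\ge s\}\subset\{c\in C:\langle y,c\rangle>s\}.$$
The first set is closed and non-empty, and the second is relatively open. As $C$ is connected, either both equal $C$ or their difference has positive measure. Hence $M_y>M_x$ on $[t'',\pi)$, where $t''=2\arccos(s_0/2)$ does not depend on $\eta$ or $\varepsilon$.

*Step 2: The proposition holds if some $z$ in the core and in $\partial C$ has $M_z\ge M_x$.* Use Step 1 with $\nu$ from Lemma 1, and let $r=\max_{c\in C}d(z,c)$. Since $M_z=1>M_x$ on $[r,\pi)$, we can choose $t_1\in(0,r)$ with $M_z>M_x$ on $[t_1,t'']$; if $r>t''$, we make this interval empty. By continuity, $M_y>M_x$ there for small $\varepsilon$. It remains to show that $M_y>M_z$ on $(0,t_1]$.

Let $Q$ be the rotation of $\mathbb R^4$ in the plane of $z$ and $e$ that takes $z$ to $y$. Then
$$Qc=(1-\varepsilon)c+\varepsilon\big[c+\langle z,c\rangle e-\langle e,c\rangle z+O(\varepsilon)\big].$$
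The bracket tends to $z+\nu\in\operatorname{int}K$ as $(c,\eta,\varepsilon)\to(z,0,0)$. So there is $t'\in(0,t_1)$ such that $Q$ maps $C\cap B(z,t')$ into $\operatorname{int}C$ for all small $\eta$ and $\varepsilon$. In particular $y\in\operatorname{int}K$. For $0<t\le t'$, the set $Q(C\cap B(z,t))$ is a non-empty compact subset of $\operatorname{int}C\cap B(y,t)$. It is not the whole ball, because $z\in\partial C$. The ball is connected, so the argument of Step 1 gives $M_y(t)>M_z(t)$.

Now let $t\in[t',t_1]$ and $s=\cos(t/2)$. By (3), a point of $C$ in $B(z,t)\setminus B(y,t)$ satisfies
$$s\le\langle z,c\rangle\le s+\eta\varepsilon+O(\varepsilon^2).$$
These points have measure $O(\eta\varepsilon+\varepsilon^2)$.

For the opposite difference, fix a small closed ball $G\subset\operatorname{int}C$ on which $d(z,\cdot)>t_1$. On the segments from $z$ to $G$, outside $B(z,t')$, we have $\langle\nu,c\rangle\ge\kappa$ for some $\kappa>0$. If $\eta\le\kappa/4$ and $\varepsilon$ is small, the points of these segments with $s-\kappa\varepsilon/2\le\langle z,c\rangle<s$ lie in $B(y,t)\setminus B(z,t)$. Their measure is at least $\kappa'\varepsilon$, with $\kappa'>0$ independent of $t,\eta,\varepsilon$. Choosing first $\eta$ and then $\varepsilon$ small completes this step.

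*Step 3: The proposition holds if some unit $z\in\operatorname{int}K$ has $M_z>M_x$ on $(0,\pi)$.* Minimize $\Phi$ over the compact set of unit vectors $z'\in z+K$ with $M_{z'}\ge M_z$. A minimizer $z'$ lies in $\operatorname{int}K$. It also lies in $K^*$, since otherwise its fold $z'+2u$ would be admissible and better.

Apply Step 1 to $z'$ with $\nu=0$ and $\eta=1$. For small $\varepsilon$ we have $M_y=V>M_x$ on a fixed interval $(0,t']$. On $[t',t'']$ the strict inequality persists by continuity.

*Step 4: Reduction to Steps 2 and 3.* Minimize $\Phi$ over the compact set of rotations $z\notin\operatorname{int}C$ with $M_z\ge M_x$. This set contains $x$. If the minimizer $z$ lies in the core, Step 2 applies. Otherwise, with a suitable sign, $z=v-u$ has a fold $y=v+u$. By minimality $y$ represents a point of $\operatorname{int}C$, and $\langle y,v\rangle>0$ shows that $y\in\operatorname{int}K$.

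Let $D$ be the projection of $K$ onto $u^\perp$, with interior taken in $u^\perp$. Because $u\in K$ and $-u\notin K$,
$$\operatorname{int}K=\{a\hat u+\xi:\ \xi\in\operatorname{int}D,\ a>\tau(\xi)\}$$
for a finite, convex, positively homogeneous function $\tau$. Note that $\langle v,\xi\rangle>0$ on $\operatorname{int}D$. The excess $\mu_{\hat u}$ is the restriction of $\mu$ to the connected open set
$$E=\{a\hat u+\xi\in S^3:\ \xi\in\operatorname{int}D,\ a>|\tau(\xi)|\}.$$
Its closure contains $\hat u$. It also contains $y$, since $y\in\operatorname{int}K$ and $z\notin\operatorname{int}K$ give $|u|\ge|\tau(v)|$. On $E$ we have $d(y,\cdot)<d(z,\cdot)$, and (2) gives
$$M_y(t)-M_z(t)=\mu\{c\in E:d(y,c)\le t<d(z,c)\}.$$
Put $\theta=\sup_Ed(z,\cdot)$. For $0<t<\theta$, the open sets $\{d(y,\cdot)<t\}$ and $\{d(z,\cdot)>t\}$ both meet $E$ and together cover it. They therefore intersect in $E$, and
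$$M_y(t)>M_z(t)\qquad(0<t<\theta). \tag{4}$$
If $\theta=\pi$, Step 3 applies to $y$.

Suppose $\theta<\pi$. Since $\langle z,\hat u\rangle<0$, connectedness gives $\langle z,\cdot\rangle\le-\cos(\theta/2)$ on $\bar E$. So $\tau$ has no zero $\xi\in\operatorname{int}D$, as that would give $\xi/|\xi|\in\bar E$ with $\langle z,\xi\rangle>0$. If $\tau>0$, then $E=\operatorname{int}C$, so $M_y=M_z=1>M_x$ on $[\theta,\pi)$ and Step 3 applies again. Only the case $\tau<0$ remains.

*Step 5: The case $\theta<\pi$, $\tau<0$.* Up to null sets, the lune $L=(\mathbb R\hat u+D)\cap S^3$ is now the disjoint union of $C$ and $\sigma_{\hat u}E$. For $0<\gamma<\pi/2$ put
$$y_\gamma=\hat u\sin\gamma+\hat v\cos\gamma\in\operatorname{int}K,$$
so that $y=y_{\gamma_0}$ for some $\gamma_0$. Let $\Lambda(\gamma,t)$ be the volume of $\{c\in L:d(y_\gamma,c)\le t\}$, normalized so that $C$ has volume one. Then
$$M_{y_\gamma}(t)=\Lambda(\gamma,t)-\mu\{c\in E:d(\sigma_{\hat u}y_\gamma,c)\le t\}.$$
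For $c\in E$, the number
$$-\langle\sigma_{\hat u}y_\gamma,c\rangle=\langle\hat u,c\rangle\sin\gamma-\langle\hat v,c\rangle\cos\gamma$$
increases with $\gamma$ and is at least $\cos(\theta/2)$ at $\gamma_0$. Fix $\gamma_1<\gamma_0$ so close to $\gamma_0$ that it remains positive throughout $E$. Then for all $t$,
$$M_{y_{\gamma_1}}(t)-M_y(t)\ge\Lambda(\gamma_1,t)-\Lambda(\gamma_0,t). \tag{5}$$

To evaluate the right side, write $c=\sqrt{1-|q|^2}\,(\hat u\sin\varphi+\hat v\cos\varphi)+q$ with $q\perp u,v$. The volume element is proportional to $dq\,d\varphi$. Since $v\in\operatorname{int}D\cap K^*$, the function $\beta(q)=\inf\{b:b\hat v+q\in D\}$ is finite, non-negative, convex and positively homogeneous. It is not identically zero, because $\bar D\subset K$ contains no line. For fixed $q$ put
$$\psi=\arccos\min\Big\{1,\frac{\beta(q)}{\sqrt{1-|q|^2}}\Big\},\qquad \chi=\arccos\min\Big\{1,\frac{\cos(t/2)}{\sqrt{1-|q|^2}}\Big\}.$$
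Up to endpoints, $L$ corresponds to $|\varphi|\le\psi$, and the ball corresponds to $\operatorname{dist}(\varphi-\gamma,\pi\mathbb Z)\le\chi$. The length of their intersection is continuous and piecewise linear in $\gamma$. Its slope is $-1$ where
$$|\psi-\chi|<\gamma<\min\{\psi+\chi,\ \pi-\psi-\chi\}, \tag{6}$$
and zero on the other pieces. So the right side of (5) is non-negative.

Now let $\theta\le t<\pi$. On $E$ we have $-\langle z,c\rangle<\sin\gamma_0$, so $\cos(t/2)<\sin\gamma_0$. At $q=0$ this gives $\psi+\chi=\pi/2+t/2>\pi-\gamma_0$. Move $q$ outwards along a ray on which $\beta>0$. Both $\psi$ and $\chi$ are then less than $\pi/2$, and they decrease continuously to zero. At the last point where $\psi+\chi=\pi-\gamma_0$, we have $|\psi-\chi|<\gamma_0<\psi+\chi$. Just beyond it, (6) holds with $\gamma=\gamma_0$.

Condition (6) is open in $(q,\gamma)$, so the right side of (5) is positive for $\theta\le t<\pi$. Together with (4), this gives $M_{y_{\gamma_1}}>M_x$ on $(0,\pi)$, and Step 3 finishes the proof. ∎

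## IV. THE MAIN RESULTS

### A. Inward Data

*Theorem 1 (Location for inward measures):* Let $\mu_1,\dots,\mu_k$ be non-zero inward measures on a compact weakly convex set $C$, and let $H\subset C$ be the hull of their supports. Let $f_1,\dots,f_k:[0,\pi]\to\mathbb R$ be strictly increasing. Then every global minimum on SO(3) of
$$F(x)=\sum_{j=1}^k\int f_j(d(x,c))\,d\mu_j(c)$$
lies in the core of $H$. If the $f_j$ are also continuous and strictly convex, then $F$ is strictly convex on this core and has exactly one global minimum.

*Proof:* The measures are also inward on $H$, so we may assume $C=H$. Put $\mu=\sum_j\mu_j$, and let $x$ represent a rotation outside the core.

If $x\perp K$, all data are at distance $\pi$ from $x$. Any $y\in C$ then has smaller cost, since $\mu(y^\perp)=0$.

If $x\not\perp K$ and $x\notin\operatorname{span}K$, replace $x$ by its normalized projection onto $\operatorname{span}K$. This multiplies all the numbers $|\langle x,c\rangle|$ by the same factor greater than one. They are non-zero on a set of positive measure, so the cost decreases.

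If $x\in\operatorname{span}K$, take the fold from Lemma 3 and apply (2) to each term of $F$. No term increases. Since $\mu_{\hat u}=\sum_j(\mu_j)_{\hat u}$, Lemma 2 shows that at least one term decreases.

For the last assertion, consider a segment in the core, parametrized by spherical arc length $s$. For $\mu$-almost every $c$, the distance to $c$ along it is $2\arccos(a\cos(s-s_0))$, with $0<a\le1$ and $\cos(s-s_0)\ge0$. This function is convex and is constant on no interval, so its composition with $f_j$ is strictly convex. A minimum exists by continuity. ∎

For point masses in a convex set, Proposition 1 makes the hypothesis automatic, and we recover the location theorem of [1], [2]. We read that theorem with both the data and the minima in the convex set itself. The wording in [1] with "closure" and "relative interior" is too strong: for two rotations and $f(t)=t$, the ends of the joining segment are minima.

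### B. Finite Samples

Beyond convex sets, finite data sets are generally not inward, and exceptions do occur.

*Proposition 3:* Let $C$ have interior and contain a segment longer than $\pi$. For each $n\ge2$, the data sets in $C^n$ all of whose Karcher means lie outside $C$ have positive volume.

*Proof:* Extend the segment to a maximal one in $C$, with ends $R$ and $S$. The short segment from $R$ to $S$ meets $C$ only at its ends. Take one copy of $R$ and $n-1$ copies of $S$. By the triangle inequality, the sum of squared distances is minimized only at an interior point of the short segment. The gap between the minimum over $C$ and the global minimum persists under small changes of the data. ∎

The next theorem shows that such exceptions are rare, even if $f$ is chosen after seeing the data.

*Theorem 2 (Location for uniform samples):* Let $C$ be a compact weakly convex set with interior, and let $R_1,\dots,R_n$ be independent and uniform on $C$. With probability at least $1-n^{-1/3+o(1)}$, where the $o(1)$ depends on $C$, the following holds. For every strictly increasing $f:[0,\pi]\to\mathbb R$, every global minimum on SO(3) of $\sum_if(d(R_i,\cdot))$ lies in the hull of $R_1,\dots,R_n$, and hence in the interior of $C$.

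*Proof:* Let $c_i\in K$ represent $R_i$. Almost surely all $c_i$, and so their hull, lie in $\operatorname{int}K$. Let $N_x(t)$ count the data in $B(x,t)$. For each $x$ outside the hull we shall find $y$ with
$$N_y(t)\ge N_x(t)\text{ for all }t\ge0,\qquad\text{strictly for some }t. \tag{7}$$
The ordered distances from $y$ are then at most those from $x$, and one is smaller. So $y$ is better than $x$ for every $f$.

The projections of the $c_i$ onto $x^\perp$ do not have $0$ in their convex hull, since otherwise $x$ or $-x$ would lie in the cone of the $c_i$. Hence there is a unit vector $\nu$ with
$$\nu\perp x,\qquad\langle\nu,c_i\rangle>0\text{ for all }i. \tag{8}$$
If $x\in K^*$, a small move towards $\nu$ shortens every distance. We may therefore assume $x\notin C^*$. We use the notation of Section III-B and take $n$ large. All constants may depend on $C$.

*Step 1: All but the smallest radii.* Define caps and half-caps by
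$$\Gamma(x,t)=\{c\in S^3:\langle x,c\rangle\ge\cos(t/2)\},\qquad\Gamma(x,\nu,t)=\Gamma(x,t)\cap\{\langle\nu,\cdot\rangle\ge0\}.$$
By Proposition 2, continuity and compactness, the complement of $\operatorname{int}C\cup\operatorname{int}C^*$ is covered by finitely many open sets $U_k$ with the following properties. There are balls $W_k$ of positive radius, numbers $0<a_k<b_k<\pi$ and $\eta>0$ such that, for $x\in U_k$ and $y\in W_k$,
$$B(y,a_k)\subset C\subset B(y,b_k),\qquad M_y\ge M_x+\eta\text{ on }[a_k,b_k]. \tag{9}$$
In constructing the cover we take each $a_k$ so small that $K$ never meets two opposite caps of radius $a_k$.

Balls and half-caps form a class of finite VC dimension. Put $\varepsilon=\min\{1/4,\eta/2\}$. By the Vapnik–Chervonenkis relative deviation inequalities [16, Section 5.1], there is a constant $A$ such that, with probability at least $1-1/n$,
$$\big|\#\{i:c_i\in S\}-n\mu(S)\big|\le\varepsilon\max\{n\mu(S),A\log n\} \tag{10}$$
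for every $S$ in this class. Assume (10), and define $t_*$ by $nV(t_*)=A\log n$. Thus $t_*$ has order $(\log n/n)^{1/3}$.

We have $B(x,t_*)\not\subset C$. Otherwise, with a suitable sign of $x$, the half-cap $\Gamma(x,-\nu,t_*)$ would have measure $V(t_*)/2$ and would contain a data point by (10), contrary to (8). The complement of $\operatorname{int}C^*\cup\bigcup_kU_k$ is a compact subset of $\operatorname{int}C$, so it follows that $x\in U_k$ for some $k$.

Choose the sign of $x$ so that $K$ misses $\Gamma(-x,a_k)$. For $t\le a_k$, the data in $B(x,t)$ then lie in $\Gamma(x,\nu,t)$. By (10), every $y\in W_k$ satisfies
$$N_x(t)\le\tfrac34nV(t)\le N_y(t)\qquad(t_*\le t\le a_k).$$
By (9) and (10), $N_x\le N_y$ also holds on $[a_k,b_k]$, and $N_y=n$ beyond $b_k$. So every $y\in W_k$ satisfies the weak inequality in (7) for $t\ge t_*$.

*Step 2: Profiles.* Put $\lambda=1.2^{1/3}$ and $s_j=\lambda^{-j}t_*$ for $j\ge0$. Let $c_i$ be a data point nearest to $x$. The *profile* of $x$ is the sequence $m=(m_j)$, where $m_j$ counts the data other than $c_i$ in $B(x,s_j)$. It is non-increasing and eventually zero.

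Say that a data point $y$ *matches* $m$ if $N_y(s_{j+1})\ge1+m_j$ for all $j$. Then $N_y\ge N_x$ on each $[s_{j+1},s_j]$, and $N_y(0)>0=N_x(0)$. So a matching data point in $W_k$ satisfies (7).

We next bound the number of profiles. There is $j_0=O(\log\log n)$, $j_0\ge1$, with $nV(2s_j)\le\lambda^{-2j}$ for $j\ge j_0$. If $m_j\ge h\ge1$, some data point has $h$ others within distance $2s_j$. This event has probability at most $n\lambda^{-2jh}$. For $h=\lfloor2\log n/(j\log\lambda)\rfloor+1$, that bound is at most $\lambda^{-j}/n$.

Hence, outside an event of probability $O(1/n)$, every profile satisfies $m_j\le2\log n/(j\log\lambda)$ for $j\ge j_0$. In particular it has $O(\log n)$ non-zero terms. Also $m_j\le A\log n$ for all $j$ by Step 1, so
$$\sum_jm_j=O(\log n\,\log\log n).$$
An integer $h$ has at most $\exp(\pi\sqrt{2h/3})$ partitions. All profiles therefore belong to a deterministic set $\mathcal M$ of size $n^{o(1)}$.

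For $m\in\mathcal M$, let $P(m)$ be the probability that a unit-rate Poisson process has at least $m_j$ points in $[0,\frac23nV(s_j)]$ for every $j$. Consider any Poisson process and nested sets $S_0\supset S_1\supset\cdots$. If the mean counts of the $S_j$ are all at least $\frac23nV(s_j)$, then the probability that each $S_j$ contains at least $m_j$ points is at least $P(m)$. If they are all at most these values, the probability is at most $P(m)$.

Extend the data to an infinite independent sequence and stop it at Poisson times. This gives Poisson processes $\Pi^-$ and $\Pi^+$ with intensities $0.9n\mu$ and $1.1n\mu$ such that $\Pi^-\subset\{c_1,\dots,c_n\}\subset\Pi^+$, except with exponentially small probability.

*Step 3: Likely profiles are matched.* Suppose $P(m)>(\log n)^3/n$. Place at least $\kappa n/\log n$ disjoint balls of radius $2t_*$ in $W_k$, where $\kappa>0$ is constant. Split $\Pi^-$ into independent processes with intensities $0.1n\mu$ and $0.8n\mu$.

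In each ball, the first process has a point $y$ within $t_*$ of the centre with probability at least $1/2$. Since $V(t)/t^3$ is decreasing, $0.8V(s_{j+1})\ge\frac23V(s_j)$. So, given such a $y$, the second process makes it match $m$ with probability at least $P(m)$. The trials in different balls are independent, and all of them fail with probability at most $\exp(-\kappa(\log n)^2/2)$. The sum of these bounds over $m$ and $k$ is $O(1/n)$.

*Step 4: Unlikely profiles do not occur.* Suppose $P(m)\le(\log n)^3/n$. Then $m\ne0$; let $\ell$ be the last index with $m_\ell>0$. If $x$ has profile $m$, then $|x-c_i|\le s_\ell$, and $c_i$ is within angular distance $2t_*$ of the complement of $C$. This boundary layer has measure $O(t_*)$, because $C$ is a convex body in a gnomonic chart.

Given $\delta>0$, there is a list of boundedly many orthonormal pairs $(x',\nu')$, depending only on $c_i$, $s_\ell$ and $\delta$, one of which satisfies $|x-x'|\le\delta s_\ell$ and $|\nu-\nu'|\le\delta$. (Translate a fixed net by the quaternion $c_i$.) For this pair and $j\le\ell$,
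$$\Gamma(x,\nu,s_j)\subset S_j:=\{c\in S^3:\ |c-x'|\le(\tfrac12+\delta)s_j,\ \langle\nu',c\rangle\ge-2\delta s_j\}.$$
The $S_j$ are nested. The ratio of the volume of $S_j$ to that of a cap of radius $s_j$ tends to $1/2$ as $\delta,s_j\to0$. Fix $\delta$ so that $\mu(S_j)\le0.6V(s_j)$ for large $n$.

Thus $\Pi^+$ has a point in the boundary layer for which, with some pair on its list, each $S_j$ contains at least $m_j$ other points. Mecke's formula [17] expresses the expected number of such points as the integral, against the intensity, of the corresponding probability at a fixed point. Since $1.1\cdot0.6<2/3$, this expectation is $O(nt_*)P(m)$. Summing over the unlikely profiles gives at most
$$|\mathcal M|\cdot O\big(t_*(\log n)^3\big)=n^{-1/3+o(1)}.$$

Outside the exceptional events above, every profile that occurs is matched in every $W_k$. This proves (7) for all $x$ outside the hull. ∎

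## V. MEANS OF WIDELY SPREAD ROTATIONS

Suppose the Rodrigues vector of a rotation, which is its gnomonic coordinate, is confined to a convex body $\Omega\subset\mathbb R^3$ with $0$ in its interior. The corresponding set $C$ is weakly convex, and in these coordinates its core is $\Omega\cap(-\Omega^\circ)$, where $\Omega^\circ$ is the polar body. For the cube $[-a,a]^3$ with $a\ge1$, the core is the octahedron $|x_1|+|x_2|+|x_3|\le1/a$. As $a\to\infty$, the volume of $C$ tends to that of SO(3) while the core shrinks to a point.

For $L^p$-means, the core also contains the sample mean with high probability, and the sampling need not be uniform.

*Corollary 1:* Let $\mu$ be an inward probability measure whose support has hull $C$, with $\mu(\partial C)=0$, and let $p>1$. The unique $L^p$-mean $m$ of $\mu$ lies in the interior of the core. With probability $1-O(e^{-\kappa n})$, for constants depending on $\mu$ and $p$ with $\kappa>0$, the $L^p$-mean of $n$ independent samples is unique and lies in the core, where the sample cost is strictly convex.

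*Proof:* By Theorem 1, $m$ is unique and lies in the core. By dominated convergence, the derivative of the cost at $m$ in a direction $e\perp m$ is
$$-\int_{c\ne m}g(\langle m,c\rangle)\langle e,c\rangle\,d\mu(c),\qquad g(s)=-\frac{d}{ds}(2\arccos s)^p>0.$$
If $m\in\partial K$, this is negative for the vector $e=\nu$ of Lemma 1. If $m\in\partial K^*$, take $e=u\in C$ with $u\perp m$. The integrand is odd under $\sigma_u$, so $\mu$ may be replaced by $\mu_u$, and the derivative is negative by Lemma 2 with $v=m$. Hence $m$ is interior to the core.

Outside the interior of the core, the cost therefore exceeds its minimum by a fixed positive amount. The functions $d(\cdot,c)^p$ are uniformly bounded and Lipschitz. Hoeffding's inequality on a finite net shows that, with the stated probability, the averaged sample cost is everywhere within a third of that amount of the population cost. Its minima then lie in the core. Strict convexity there follows as in Theorem 1. ∎

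On this event the global mean can be computed by geodesically convex minimization over a known set.

For $C$ with interior, no smaller closed set can replace the core in Theorem 1. Indeed, let $S$ be an interior point of the core and let $\mu$ be uniform on $C$. The measure $(1-\varepsilon)\delta_S+\varepsilon\mu$ is inward and has support $C$, and its Karcher mean tends to $S$ as $\varepsilon\to0$.

## VI. CONCLUSIONS

The location theorem for rotation averaging extends from convex sets to compact weakly convex sets of any size in two ways. It holds for every inward measure, which gives a family of widely spread distributions with unique Karcher means and no required symmetry. For sets with interior, it also holds with probability tending to one for uniform samples, for all strictly increasing functions at once. We have proved this simultaneous statement only for uniform sampling, and we do not claim that the exponent $1/3$ is optimal.
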